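# Attention Is Not Pairwise: RASP Cannot Express One Hard Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Can every transformer be written in RASP? The language describes attention by selectors, which decide separately for each pair of positions whether one attends to the other. We prove that this is not enough. Given $x_1,\dots,x_n\in\mathbb R^4$, one hard attention head finds, for every $i$, the $j$ maximizing $\langle x_i,x_j\rangle$. No RASP program computes this function, even with arbitrary piecewise analytic elementwise operations and predicates. More generally, any computation that finds it in $L$ rounds of pairwise selection must keep more than $n^{(CL)^{-L}}$ real numbers per position, for an absolute constant $C$. The bound is unconditional and bidirectional, and it allows unlimited precision and unlimited computation on the selection patterns. The proof builds nested ties among the keys, and uses second derivatives to show that a shallow computation cannot detect them all.

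## 1 Introduction

We prove that RASP, the language introduced by Weiss, Goldberg and Yahav (2021) as a computational model of the transformer encoder, cannot express one head of hard attention.

RASP leaves computation within a position essentially unrestricted. Its constraints concern communication: a position averages over the positions it selects, and each selection is decided by a predicate on two positions. Weiss et al. noticed that attention can also pick the *best* position. They described an extra operator, `select_best`, and showed that it saves a layer in their program for Dyck-2. This leaves open whether competition among keys is a convenience or a capability that the language lacks.

We settle the question on real-valued tokens, using the function

$$\mathrm{best}(x)_i=\arg\max_{j}\ \langle x_i,x_j\rangle,\qquad x_1,\dots,x_n\in\mathbb R^4 .$$

We ask for an answer only when the maximizer is unique. One hard attention head computes it, with identity query and key matrices and the index as its value. We show that **no RASP program does, and that at any constant depth the required width is polynomial in $n$.**

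Earlier work matches dialects of RASP to restricted transformers. B-RASP corresponds to masked unique-hard attention over finite alphabets (Yang et al., 2024), and C-RASP to a fixed-precision model (Yang et al., 2025). Lindner et al. (2023) compile a fragment of RASP at bounded lengths, and Huang et al. (2026) translate transformers into a dialect with softmax built in.

The closest lower bounds rely on restrictions that RASP does not have. Sanford et al. (2023) separate pairwise from three-way interactions for one attention layer. Amsel et al. (2024) show that one layer needs many low-rank heads to find nearest neighbors. Chen et al. (2024) handle several layers, but need causal masking and bounded precision. Dooley et al. (2026) handle real-valued transformers through VC dimension, which is unbounded once elementwise maps are arbitrary.

Our result concerns hard attention on tokens of unbounded precision. Section 4 explains why unrestricted RASP admits no such bound over a finite alphabet. Section 5 and the appendices give the proof.

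## 2 Overview

We first describe the argument informally. The formal statement is in Section 3.

**Why pairs look sufficient.** RASP finds the maximum of $n$ scalars by counting, at each position, the larger ones. It can also verify a proposed value of $\mathrm{best}(x)_i$: position $i$ fetches the proposed key and selects all keys with a higher score. The difficulty is finding the proposal. Each query ranks the keys differently, and each comparison involves three positions.

**Nested ties.** Suppose a group of keys lies on a line and a group of queries is orthogonal to that line. Then every query sees a tie. In each round, our adversary perturbs the input so that these groups split into smaller tied groups. It chooses the split so that the program's tests have constant signs near the new input. A tie that survives every round is a discontinuity of $\mathrm{best}$ that the program misses. This outline follows Valiant's (1975) adversary for parallel comparisons.

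**Ties leave a trace in the Hessian.** Unlike a comparison, one of our tests may depend on the whole input, so a single test could vanish on many possible ties. We show that if $F$ vanishes whenever any one of several disjoint groups is tied, then a limit of rescaled Hessians of $\log|F|$ identifies three positions of each group. Hessians at zeros were used for a different lower bound by Mignon and Ressayre (2004).

**There are too many traces.** The Hessians of a shallow computation are low-degree polynomials in few parameters. We limit their patterns by the dimension method of Shoup and Smolensky (1997) and Rónyai et al. (2001). The remaining obstacle is that a round tests $n^2$ pairs. We show that the relevant pairs either come from a short list or can be chosen to contribute only a low-rank term.

## 3 Pairwise machines

A *pairwise machine* has $n$ positions, $L\ge1$ rounds and width $w\ge4$. Position $i$ holds a state $z_i\in\mathbb R^w$, initially $x_i$ padded with zeros. Each round has three steps.

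**Select.** For every pair $(i,j)$, including $i=j$, the machine evaluates finitely many *tests* $\varphi(z_i,z_j)$ and records their signs in $\{-,0,+\}$.

**Aggregate.** It forms $y=Az$, for a matrix $A\in\mathbb R^{nw\times nw}$.

**Update.** It sets $z_i=f_i(y_i)$ at every position.

The tests and the maps $f_i$ are real-analytic on open domains and are never evaluated outside those domains. Every test, matrix and map may be chosen as an arbitrary function of $n$, the positions involved, and all signs recorded so far. The output at position $i$ is the first coordinate of its final state.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose $n\ge w^{(CL)^L}$. For every pairwise machine with these parameters, there are an open box $U\subset(\mathbb R^4)^n$, a position $i$, and indices $j\ne j'$ such that:*

1. *the final states are analytic functions on $U$;*
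2. *$\mathrm{best}(x)_i=j$ on one nonempty open subset of $U$, and $\mathrm{best}(x)_i=j'$ on another.*

A continuous output that passes from near $j$ to near $j'$ takes a half-integer value. Hence the machine errs by more than $1/3$ on a nonempty open set, and in particular on rational inputs.

A machine computing $\mathrm{best}$ therefore has $w>n^{(CL)^{-L}}$. At polylogarithmic width it needs $\Omega(\log\log n/\log\log\log n)$ rounds.

### 3.1 Relation to RASP

We supply the four coordinates of each token as four input sequences. Call an operation *piecewise analytic* if it is given by a finite expression in analytic functions, rounding, and conditionals on signs. This includes arithmetic, division, roots, exponentials, GELU and layer normalization.

A RASP program with such operations and predicates is a pairwise machine whose $L$ and $w$ do not depend on $n$. The state stores the sequences computed so far. Each level of conditionals takes one round. Once the signs are recorded, every selector is known, including Boolean combinations of selectors. Then `aggregate` is a linear map, and `selector_width` and default values are known constants.

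To allow $\lfloor t\rfloor$, we record its value along with the sign of $\sin\pi t$. The proof uses signs only by fixing them on a connected set, and this also fixes $\lfloor t\rfloor$.

The machine is more generous than RASP. Its predicates read entire states, and its aggregation matrix may depend on all earlier selection patterns. A ReLU network of any size and depth costs one round, since finitely many affine tests determine its linear pieces.

## 4 Implications and insights

**RASP and hard attention.** Theorem 1 gives a one-layer, one-head hard attention transformer that no piecewise analytic RASP program expresses. The error occurs on an open set, so the tie-breaking rule is irrelevant. If tests could read three states, one round would suffice. The restriction to pairs is thus exactly what fails.

**The role of `select_best`.** When scores are dot products, `select_best` cannot be eliminated by adding any fixed number of layers, heads or elementwise operations. Richer pairwise predicates do not help either. Scores that are a single product, as in the Dyck example, behave differently: there the ranking is determined by the order of the keys and the sign of the query.

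**Restricted-attention transformers.** Weiss et al. use sorting to argue that very sparse attention loses power. That argument does not reach architectures that themselves sort, such as the Reformer (Kitaev et al., 2020).

Consider an architecture of dimension $d$ in which each position fetches $b$ others, chosen by hashing, sorting or pairwise thresholds, and applies hard or soft attention to them. A layer takes a constant number of rounds of width $O(bd)$. At constant depth, reproducing one full hard attention head therefore requires $bd\ge n^{\Omega(1)}$. This complements the bounds of Alman and Yu (2025), which concern running time and assume the strong exponential time hypothesis.

**The limits of the result.** Over a finite alphabet, one aggregation can encode the entire input in a number, and an unrestricted elementwise operation can read off any answer (cf. Merrill et al., 2022). Applied to rounded inputs, the same device approximates softmax attention on bounded sets. With no regularity assumption at all, it extends to real inputs by interleaving digits. Theorem 1 makes no claim about these settings, where a separation would require restricting the elementwise operations.

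## 5 The lower bound

Fix a machine. Choose even integers $m_0>\dots>m_L=2$ with $m_0=2\lfloor n/4\rfloor$ and

$$m_\ell\ \ge\ (4^Lw\,m_{\ell+1})^{C_1L}\qquad(0\le \ell<L),\tag{1}$$

where $C_1$ is a large absolute integer. Taking equality for $\ell\ge1$, it suffices that $\log m_0\ge(C_1L+1)^L\log(2\cdot4^Lw)$. This follows from the hypothesis of Theorem 1 when $C$ is large.

**Tied groups.** Designate $m_0$ positions as *keys* and another $m_0$ as *queries*. We work only in boxes where the keys are distinct and the queries are pairwise linearly independent.

A *group of size $s$* consists of $s$ keys and $s$ queries, with $s\ge2$. It is *tied* if its keys are collinear, its queries are collinear, and its queries are orthogonal to the direction of its key line. It is *exposed* if, for each of its queries $i$, the maximizers of $\langle x_i,x_j\rangle$ over all positions $j$ are exactly its keys.

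A *patch* on a set of positions is a connected analytic submanifold of their coordinate space whose projection onto any two of the positions is a submersion. Consequently:

$$\text{a nonzero normal vector to a patch is nonzero on at least three positions.}\tag{2}$$

Each connected component of the tied configurations of a group, within a box, is a patch. Indeed, a configuration is specified by two keys $k_1,k_2$, two queries $q_1,q_2$, and the locations of the other vectors along the two lines. The only constraints are $\langle q_1,k_1-k_2\rangle=\langle q_2,k_1-k_2\rangle=0$, and their differentials are independent.

Moreover, every small motion of two vectors extends analytically to a tied configuration. If two keys move, project the query line onto the orthogonal complement of the new key direction. Otherwise, adjust the key direction to be orthogonal to the new query line, and translate the key line as needed. This gives the submersion property.

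**The invariant.** At stage $\ell$ we have an open box $U$, a point $\xi\in U$, and at least $n/(4^{\ell+1}m_\ell)$ disjoint groups of size $m_\ell$. Each group is tied and exposed at $\xi$. All signs from the first $\ell$ rounds are constant on $U$.

At stage 0, take one group with keys $(a,1,0,0)$ and queries $\eta(0,1,a,0)$, for $a=1,\dots,m_0$. Put zero at the other positions. For small $\eta>0$ the group is tied and exposed, and we take a small box around this input.

**One round.** Assume the invariant at stage $\ell<L$, and call its groups *parents*. The tests of round $\ell+1$ are fixed analytic functions on $U$. Let $F_{ij}$ be the product of those tests of the pair $(i,j)$ that are not identically zero on $U$.

A *candidate* is a group $e$ of size $m_{\ell+1}$ inside a parent. Let $W_e$ be the component containing $\xi_e$ of its tied configurations within the box. For a collection $\mathcal C$ of disjoint candidates, put

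$$V(\mathcal C)=\{x\in U:\ x_e\in W_e\text{ for all }e\in\mathcal C\}.$$

This is a product of connected analytic manifolds. Call $\mathcal C$ *safe* if no $F_{ij}$ vanishes identically on $V(\mathcal C)$. The empty collection is safe. Fix a maximal safe collection $\mathcal C$.

**Proposition 2.** *At least half of the parents have at least half of their positions covered by $\mathcal C$.*

We prove this in Appendix B. It supplies enough groups for stage $\ell+1$, so it remains to expose them.

Consider a parent at $\xi$, with key direction $\kappa$ and with queries spanning a plane $Q$. As the dimension is four, some unit vector $\omega$ is orthogonal to both $\kappa$ and $Q$. The query line misses the origin, so some $\nu\in Q$ has $\langle q,\nu\rangle=1$ for every query $q$ of the parent.

Number the members of $\mathcal C$ in this parent $c=1,2,\dots$, and give uncovered positions the number 0. Move the vectors numbered $c$ by

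$$q\mapsto q+\varepsilon c\,\omega,\qquad k\mapsto k+\varepsilon c\,\omega-\tfrac12\varepsilon^2c^2\nu .$$

Every member stays tied. The score of a query numbered $c$ against a key numbered $c'$ becomes

$$\langle q,k\rangle+\varepsilon c\langle\omega,k\rangle+\varepsilon^2\left(cc'-\tfrac12c'^2\right).$$

The first two terms are the same for all keys of the parent. The last is maximized exactly at $c'=c$. All other positions had strictly smaller scores at $\xi$, and still do for small $\varepsilon$.

Doing this in every parent gives a point of $V(\mathcal C)$ where all members of $\mathcal C$ are exposed. Exposure is an open condition within $V(\mathcal C)$. By safety and analyticity, the points where every $F_{ij}$ is nonzero are dense in $V(\mathcal C)$. Choose a point with both properties as the new $\xi$. On a small box around it, contained in $U$, the signs of round $\ell+1$ are constant. This establishes stage $\ell+1$.

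**Proof of Theorem 1.** At stage $L$ all signs are constant on $U$, so the final states are analytic there. Some exposed group remains, with a query $i$ and keys $j\ne j'$. Adding a small positive multiple of $x_i$ to $x_j$ makes $j$ the unique maximizer, and the same holds for $j'$. Being the unique maximizer is an open condition. ∎

## 6 Conclusions

Pairwise selection does not capture hard attention, however rich the analytic operations around it. Choosing the best key is a separate computational resource, and a language that aims to express every hard attention transformer needs a primitive for it.

We do not know the optimal dependence on $L$, or the least dimension in which the separation holds. It also remains open whether RASP with a fixed set of arithmetic operations can be separated from hard attention over a finite alphabet.

# Appendices

Appendix A extracts a sparse matrix from a function that vanishes on many patches. Appendix B counts these matrices and proves Proposition 2.

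## A Ties and Hessians

For an analytic function $F$, let $\mathcal H(F)$ be the closure of the set of matrices

$$D\cdot\nabla^2\log|F|(x)\cdot D',$$

where $F(x)\neq0$ and $D,D'$ are diagonal. This set is preserved by rescaling rows and columns.

**Lemma 3.** *Let $F\not\equiv0$ be analytic on an open box, and let $e_1,\dots,e_u$ be disjoint groups. Suppose that for each $a$ there is a patch $W_a$ in the box of $e_a$ such that $F(x)=0$ whenever $x_{e_a}\in W_a$.*

*Then $\mathcal H(F)$ contains a matrix with exactly $u$ nonzero rows, one indexed by a coordinate of each group. The row of $e_a$ is supported on the coordinates of $e_a$ and is nonzero on at least three positions.*

*Proof.* We use induction on $u$. For $u=0$, take the zero matrix. Otherwise, write $x'$ for the coordinates outside $e_1$.

Among the patches in the box of $e_1$ on which $F$ vanishes for every $x'$, choose one, $W$, of maximum dimension. It is not open, since $F\not\equiv0$. So some coordinate vector $b$ is not tangent to $W$ at some point.

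After shrinking $W$, the points $p+tb$, with $p\in W$ and $|t|$ small, form a connected submanifold. Its tangent spaces contain those of $W$, so it is a patch of larger dimension. By maximality, $F(p+tb,x')$ is not identically zero.

Let $\nabla_1$ be the gradient in the coordinates of $e_1$. Factor out the highest powers of $t$:

$$F(p+tb,x')=t^\mu G(p,t,x'),\qquad \nabla_1F(p+tb,x')=t^\lambda H(p,t,x').$$

Here $G$ and $H$ are analytic, and neither vanishes identically at $t=0$. We have $\mu\ge1$, and differentiating the first identity in $t$ gives $\lambda\le\mu-1$.

Differentiating it along a vector $\tau$ tangent to $W$ gives $\langle\nabla_1F,\tau\rangle=O(t^\mu)$. Since $\lambda<\mu$, the vector $H(p,0,x')$ is normal to $W$ at $p$.

Fix $p$ so that neither $F_1(x')=G(p,0,x')$ nor $H(p,0,x')$ is identically zero. By continuity, $F_1$ vanishes whenever $x_{e_a}\in W_a$ for some $a\ge2$. So the induction hypothesis applies to $F_1$.

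Take $x'$ in the dense open set where both functions are nonzero. Put $v=H(p,0,x')/F_1(x')$ and $k=\mu-\lambda\ge1$. At $(p+tb,x')$, for small $t>0$,

$$\log|F|=\mu\log t+\log|G|,\qquad \nabla_1\log|F|=t^{-k}H/G .$$

As $t\to0^+$, the Hessian of $\log|F|$ therefore has the following blocks.

| | columns of $e_1$ | columns of $x'$ |
|---|---|---|
| row $b$ | $-k\,t^{-k-1}(v+o(1))$ | $O(1)$ |
| rows of $x'$ | $O(t^{-k})$ | $\nabla^2\log\lvert F_1\rvert(x')+o(1)$ |

Multiply the columns of $e_1$ by $t^{k+1/2}$, row $b$ by $t^{1/2}$, and the other rows of $e_1$ by zero. The off-diagonal blocks tend to zero. After rescaling row $b$, we find in $\mathcal H(F)$ the block-diagonal matrix formed from the single row $v/\|v\|$ and $\nabla^2\log|F_1|(x')$.

Now vary $x'$ within the dense set, and rescale the second block, so that it tends to the matrix given by induction. Along a subsequence, $v/\|v\|$ tends to a unit normal to $W$ at the fixed point $p$. By (2), this normal is nonzero on at least three positions. ∎

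## B Proof of Proposition 2

Suppose the proposition fails. Put

$$m=m_\ell/2,\qquad s=m_{\ell+1},\qquad K=4^Lws,\qquad g=\lfloor m/(16s^2)\rfloor .$$

We will derive $m\le K^{O(L)}$, with an implied constant independent of $C_1$. This contradicts (1) when $C_1$ is large. By (1), we may assume throughout that $m$ exceeds any fixed power of $K$.

At least half of the parents contain $m$ uncovered keys and $m$ uncovered queries. Choose such a set in each of these parents and call it a *pool*.

Freeze the covered positions at a point of $V(\mathcal C)$ where all $F_{ij}$ are nonzero. Each $F_{ij}$ is then a nonzero analytic function of the remaining $N$ coordinates. By maximality of $\mathcal C$, every candidate $e$ inside a pool has a *blocker*: a pair $(i,j)$ such that $F_{ij}$ vanishes whenever $x_e\in W_e$. Fix one blocker for each such candidate.

Given $h$ pools, a *family* is a list of $u=hg$ candidates, with $g$ from each pool. A random family draws its candidates independently and uniformly. We will always retain at least a quarter of the pools, so the invariant gives

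$$g\ge m/K^{O(1)},\qquad n/K^{O(1)}\le u\le n.\tag{3}$$

### B.1 Minors under low-rank changes

Let $M$ be an $N\times N$ matrix, and let $S,T$ be sets of rows and columns of equal size. Up to sign, $\det M[S,T]$ is the determinant of $N$ columns of $[\,I\mid M\,]$: the identity columns outside $S$ and the columns $T$ of $M$. Call this set of columns $J(S,T)$.

Two pairs are *$r$-close* if their sets $J$ differ by at most $r$ exchanges. The empty minor equals 1.

**Lemma 4.** *Suppose $M_t+R_t\to P$, where every $R_t$ has rank at most $r$. Along a subsequence, the vector of all minors of $M_t$, suitably rescaled, tends to a nonzero vector $\pi$ with these properties:*

*(a) If $\det P[S,T]\ne0$, then $\pi(S',T')\ne0$ for some $r$-close pair $(S',T')$.*

*(b) If $\pi(S',T')\ne0$ and $(S,T)$ is $r$-close to $(S',T')$, then $\operatorname{rank}P[S,T]\ge|S|-2r$.*

*Proof.* By compactness of the Grassmannian, we may assume that the row spaces of $[\,I\mid M_t\,]$ converge to an $N$-dimensional space $\Gamma$. Its Plücker coordinates give $\pi$, up to signs.

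We may also assume that the left kernels of $R_t$ converge to a space $X$ of codimension at most $r$. Both $\Gamma$ and the row space $\Gamma_P$ of $[\,I\mid P\,]$ contain $\{(x,xP):x\in X\}$. Hence their projections onto any set of coordinates have ranks differing by at most $r$. The rank of $\Gamma_P$ on $J(S,T)$ is $N-|S|+\operatorname{rank}P[S,T]$.

In (a), $\Gamma$ has rank at least $N-r$ on $J(S,T)$, so at most $r$ exchanges give a set of full rank. In (b), $\Gamma$ again has rank at least $N-r$ on $J(S,T)$, so $\Gamma_P$ has rank at least $N-2r$ there. ∎

### B.2 Counting Hessians

**Lemma 5.** *Let $E$ be a set of at most $n$ pairs of positions, and let $\Lambda$ be a set of positions. Let $B$ be an integer with $1\le B\le g$ and $120w|\Lambda|B\le u$.*

*Suppose that, with probability at least $\delta^u$, a random family consists of disjoint candidates whose blockers each lie in $E$ or meet $\Lambda$. Then*

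$$\delta B^{9/5}\le2\,(3nw^2/u)^{12L}.$$

*Proof.* Let $\mathcal F$ be the set of these families. Put $r=2w|\Lambda|$, so that $6rB\le u/10$. For $f\in\mathcal F$, let $F_f$ be the product of $F_{ij}$ over its blockers. Lemma 3 gives a matrix $P_f\in\mathcal H(F_f)$.

**A common parametrization.** The aggregation matrices $A_1,\dots,A_\ell$ are fixed on $U$. Let $D_t$ be the block-diagonal Jacobian of the update in round $t$. The Jacobians of the aggregated vectors and of the states satisfy

$$Y_t=A_tZ_{t-1},\qquad Z_t=D_tY_t,$$

with $Z_0$ constant. The chain rule gives

$$\nabla^2\log|F_f|=Z_\ell^{\top}GZ_\ell+\sum_{t=1}^{\ell}Y_t^{\top}H_tY_t .$$

Each $H_t$ is block diagonal, because updates act on single positions. The matrix $G$ is the Hessian with respect to the current states. Its nonzero blocks lie on the diagonal or at blockers and their transposes.

Remove from $G$ the off-diagonal blocks in the rows and columns of $\Lambda$. This changes the expression by a matrix of rank at most $r$.

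Now treat as independent variables $\theta$ the block entries of all $D_t$ and $H_t$, the blocks of $G$ on the diagonal and at $E$ and its transpose, and the two diagonal rescalings. There are at most $4Lnw^2$ variables. We obtain one matrix $M(\theta)$, independent of $f$, whose entries are polynomials of degree at most $2\ell+3\le3L$.

Every $P_f$ is a limit of matrices $M(\theta)+R$ with $\operatorname{rank}R\le r$. Let $\pi_f$ be the resulting vector from Lemma 4.

**A polynomial for each family.** Split the candidates of $f$ into $B$ classes, each containing at most $2g/B$ candidates from any pool. Let $S_\beta$ be the nonzero rows of $P_f$ belonging to class $\beta$.

In each such row, choose three nonzero entries at distinct positions. For $k=1,2,3$, let $T_{\beta k}$ collect the columns of the $k$-th entries in class $\beta$. The rows have disjoint supports, so $\det P_f[S_\beta,T_{\beta k}]\ne0$.

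By Lemma 4(a), choose an $r$-close pair $(S'_{\beta k},T'_{\beta k})$ at which $\pi_f$ is nonzero. Define

$$p_f(\pi)=\prod_{\beta=1}^{B}\prod_{k=1}^{3}\pi(S'_{\beta k},T'_{\beta k}).$$

The matrix $\Phi=(p_f(\pi_{f'}))_{f,f'\in\mathcal F}$ has a nonzero diagonal. We bound its rank from both sides.

**The rank is small.** Evaluated on the minors of $M(\theta)$, each $p_f$ has degree at most $3(u+Br)\le4u$ in the matrix entries. It therefore has degree at most $12Lu$ in $\theta$. As $\theta$ varies, the vectors of these values, indexed by $f$, lie in a space of dimension at most

$$\binom{4Lnw^2+12Lu}{12Lu}\le(3nw^2/u)^{12Lu}.\tag{4}$$

All the $p_f$ are homogeneous of the same degree $3B$ in $\pi$. Each column of $\Phi$ is thus a limit of scalar multiples of these vectors, and lies in the same space. So (4) bounds the rank of $\Phi$.

**The rank is large.** Fix $f$, and suppose $p_f(\pi_{f'})\ne0$. By Lemma 4(b),

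$$\operatorname{rank}P_{f'}[S_\beta,T_{\beta k}]\ge|S_\beta|-2r\quad\text{for all }\beta,k.$$

So in $P_{f'}$, all but $6r$ rows of $S_\beta$ have nonzero entries in each of $T_{\beta1},T_{\beta2},T_{\beta3}$.

Call a candidate *aligned* if, for some $\beta$, it meets the positions of all three of these sets. Distinct nonzero rows of $P_{f'}$ are supported on distinct candidates. Hence at least $u-6rB\ge9u/10$ candidates of $f'$ are aligned.

For each $\beta$, the three sets occupy disjoint sets of positions, each with at most $2g/B$ in any pool. A random candidate contains three specified positions with probability at most $(s/m)^3$. It is therefore aligned with probability at most

$$B\,(2g/B)^3(s/m)^3\le B^{-2}.$$

It follows that a fraction at most $2^uB^{-9u/5}$ of all families can give nonzero entries in row $f$ of $\Phi$.

Repeatedly choose a remaining index $f$ and discard every $f'$ with $\Phi_{ff'}\ne0$. The chosen indices form a triangular submatrix with nonzero diagonal, of size at least $\delta^u2^{-u}B^{9u/5}$. Comparing with (4) proves the lemma. ∎

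### B.3 Choosing the blockers

Within a pool, call a position *heavy* if it belongs to the blocker of a random candidate with probability greater than $m^{-5/4}$. The position need not itself lie in the pool. Each pool has at most $2m^{5/4}$ heavy positions.

A candidate is *heavy* if both positions of its blocker are heavy. Otherwise it is *light*, and we assign to it a non-heavy position of its blocker. A pool is heavy if at least half of its candidates are heavy, and light otherwise. Retain the pools of the more common type.

If $X$ is a subset of a pool with $|X|\le2gs$, a random candidate meets $X$ with probability at most $2gs^2/m\le1/8$. Thus

$$\text{at least a quarter of the candidates have the type of their pool and avoid }X.\tag{5}$$

**Heavy pools.** Drawing candidates in order and applying (5), we see that a random family is disjoint and entirely heavy with probability at least $4^{-u}$.

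Its blockers form a set of size at most $u$, taken from a list of at most $4hm^{5/2}$ pairs. There are at most $(4\mathrm{e}\,m^{5/2}/g)^u$ such sets. Let $E$ be the most frequent one.

Apply Lemma 5 with $\Lambda=\varnothing$, $B=g$ and $\delta=g/(16\mathrm{e}\,m^{5/2})$. By (3),

$$m^{3/10}/K^{O(1)}\ \le\ \delta B^{9/5}\ \le\ K^{O(L)}.$$

**Light pools.** Put each position in $\Lambda$ independently with probability $\gamma=m^{-1/5}$. Fix a pool and a set $X$ as in (5). Consider the fraction of candidates that are light, avoid $X$, and have their assigned position in $\Lambda$.

This fraction is a sum of independent variables in $[0,m^{-5/4}]$, with mean at least $\gamma/4$. By the Chernoff bound, it falls below $\gamma/8$ with probability at most $\exp(-m^{21/20}/32)$.

Call the pool *good* if the fraction is at least $\gamma/8$ for every such $X$. There are at most $4^m$ sets $X$, so for large $m$ each pool is good with probability at least $9/10$. By Markov's inequality, some choice of $\Lambda$ has $|\Lambda|\le2\gamma n$ and makes at least half of the pools good. Fix this choice and retain the good pools.

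With probability at least $(\gamma/8)^u$, a random family is now disjoint and has all its blockers meeting $\Lambda$. Apply Lemma 5 with $E=\varnothing$, $\delta=\gamma/8$ and

$$B=\min\left\{g,\ \left\lfloor\frac{u}{240w\gamma n}\right\rfloor\right\}\ \ge\ m^{1/5}/K^{O(1)}.$$

This gives

$$m^{4/25}/K^{O(1)}\ \le\ \delta B^{9/5}\ \le\ K^{O(L)}.$$

In both cases $m\le K^{O(L)}$, contradicting (1). This proves Proposition 2 and completes the proof of Theorem 1. ∎
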